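# Convergence without Finite Length for a Proximal Method with Composite Constraints and Stationary Master Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stability centers of the proximal improvement-function method for problems with a constraint $g_0(G(x))\le 0$, when each master problem is solved only to Clarke stationarity. The objective and the inner mapping are locally Lipschitz, the underlying set is merely closed, and no constraint qualification is imposed. We prove that bounded centers converge to a single critical point under three hypotheses: the data are definable in a polynomially bounded o-minimal structure, $g_0$ has a locally Lipschitz gradient, and the prox-parameter is eventually constant and exceeds a curvature constant. The centers can nevertheless have infinite length. The proof replaces length estimates by a Pythagorean inequality for steps that are almost normal to a moving definable set. Examples show that convergence can fail if the prox-parameter varies, if $g_0$ is only upper-$C^2$, or if the structure is not polynomially bounded. When the prox-parameter is reset after serious steps, it can fail even with quadratic $g_0$ and $G$ and exactly solved, strongly convex master problems.

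**Keywords:** Composite optimization, Improvement functions, Convergence of iterates, O-minimal structures, Lipschitz stratifications

## 1 Introduction

Composite constraints arise in chance-constrained programming and in decomposition, where an expensive outer function is applied to an explicit inner mapping. We consider

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x):=g_0(G(x))\le 0, \tag{P}$$

with $X\subset\mathbb R^n$ closed and with $f$ and $G=(g_1,\dots,g_m)$ locally Lipschitz.

For upper-$C^2$ outer functions, van Ackooij, Chu, de Oliveira and Pérez-Aros [1] proposed a proximal method that linearizes $g_0$ and keeps $f$, $G$ and $X$ intact. Its master problem is nonconvex in general. Unlike its predecessor [2], the method therefore asks only for a stationary point of the master problem, which is what a local solver provides. Every cluster point of the stability centers is shown in [1] to be critical. This leaves open whether the centers converge.

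For semialgebraic and other tame data, such questions are usually answered by proving that the iterates have finite length, using the Kurdyka–Łojasiewicz inequality [3, 4]. Bolte and Pauwels [5] did so for constrained methods with convex subproblems under a qualification condition. Such conditions hold after all but finitely many diagonal perturbations of the constraints [6]. Length estimates for definable gradient systems continue to be extended; see, e.g., [7].

No length estimate can settle the present question. With locally solved master problems, the centers can have infinite length on a very simple semialgebraic problem. The descent test only makes the steps square summable, and successive centers may jump between different branches of stationary points. We have to decide whether these jumps cancel or accumulate.

Two earlier works are close to our approach. Kirchheim, Kopecká and Müller [8] proved that, for projections in any order onto finitely many linear subspaces of a Euclidean space, the squared displacement is bounded by a constant times the sum of the squared steps. Lai and Song [9] used Lipschitz stratifications to prove convergence of subgradient sequences with step sizes of order $1/k$. We use Lipschitz stratifications to obtain an inequality of the first kind for sets that are curved, singular and moving.

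Our contributions are the following.

- **Convergence with stationary master solutions.** Suppose that the data are definable in a polynomially bounded structure, that $g_0$ is locally $C^{1,1}$, and that the prox-parameter is eventually constant and larger than the constant $\ell$ in (1). Then bounded centers converge, with no convexity or constraint qualification (Theorem 7).
- **A geometric inequality.** Theorem 3 bounds the squared displacement of sequences whose steps are almost normal to a one-parameter family of sets definable in such a structure. It does not refer to the algorithm.
- **Counterexamples.** Constancy of the prox-parameter and smoothness of $g_0$ cannot be omitted. Moreover, the convergence theorem holds for an o-minimal structure if and only if that structure is polynomially bounded (Section 4).

Section 2 develops the geometric tools. Section 3 recalls the method and proves convergence. Section 4 contains the examples, and Section 5 concludes.

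**Notation and Terminology.** We write $\partial^{\mathrm C}$ for the Clarke subdifferential, $N_X$ for the limiting normal cone, and $\nabla_S$ for the gradient along a manifold $S$. For $E\subset\mathbb R\times\mathbb R^N$, the fiber at $t$ is $E_t=\{z:(t,z)\in E\}$. A vector is *tangent* to a set at $z$ if it is the velocity at $z$ of a two-sided $C^1$ curve in that set. The letter $C$ denotes positive constants that may change from line to line. They never depend on an iteration index or on the number of steps.

## 2 Main Definitions, Assumptions, and Geometric Tools

We use the standard properties of o-minimal structures on the real field, such as monotonicity, definable choice and cell decomposition [10]. A structure is *polynomially bounded* if every definable function of one variable is dominated by a power at infinity. Semialgebraic sets and globally subanalytic sets are examples. Except in Section 4.3, "definable" refers to a fixed polynomially bounded structure.

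**Assumption 1** *Let $\mathbb B$ be a closed ball and $X_0=X\cap\mathbb B$.*

*A.1 $X$ is closed, and $f$ and $G$ are locally Lipschitz near $X_0$.*

*A.2 $g_0$ has a locally Lipschitz gradient near $G(X_0)$.*

*A.3 $X_0$ is definable, as are the restrictions of $f$, $G$ to a neighbourhood of $X_0$ and of $g_0$ to a neighbourhood of $G(X_0)$.*

Item A.3 covers semialgebraic data. It also covers real-analytic data when $X$ is given by finitely many analytic equations and inequalities. By compactness, there is $\ell\ge0$ such that, for all $x,x'\in X_0$,

$$-C\|x-x'\|^2\le c(x)-c(x')-\langle\nabla g_0(G(x')),G(x)-G(x')\rangle\le\tfrac{\ell}{2}\|x-x'\|^2. \tag{1}$$

If $g_0$ is concave, one can take $\ell=0$.

We rely on six known facts.

**(T1)** [10, 11] A bounded definable curve $y(t)$ is $C^1$ for small $t>0$ and satisfies $\|y'(t)\|\le t^{\eta-1}$ there, for some $\eta\in(0,1)$. A positive definable function of $t$ exceeds some power $t^Q$ for small $t>0$.

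**(T2)** [11] For a definable function $h(t,r)$, there is a finite set of exponents with the following property. For each $t$, either $h(t,r)=0$ for all small $r>0$, or $h(t,r)/r^\alpha$ has a finite nonzero limit as $r\downarrow0$ for one of these exponents $\alpha$.

**(T3)** [3, 12] Let $h$ be definable and $C^1$ on a bounded definable $C^1$ manifold $S$, and let $h_0\in\mathbb R$. There is $\theta\in[\frac12,1)$ such that $\|\nabla_Sh\|\ge|h-h_0|^\theta$ wherever $|h-h_0|$ is small.

**(T4)** [12] $X_0$ has a finite partition into definable $C^1$ manifolds $S$ on which $f$ and $G$ are $C^1$, with the following property. At $x\in S$, the cone $N_{X_0}(x)$ is orthogonal to $T_xS$, and every Clarke subgradient of $h\in\{f,g_1,\dots,g_m\}$ projects onto $T_xS$ as $\nabla_Sh(x)$.

**(T5)** [13] There is $\Lambda=\Lambda(N)$ such that every definable subset of $\mathbb R\times\mathbb R^N$ has a finite definable partition into sets $\Gamma$ with the following property. Any $z,z'\in\Gamma_t$ are joined in $\Gamma_t$ by a piecewise $C^1$ curve of length at most $\Lambda\|z-z'\|$.

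**(T6)** (Lipschitz stratification [14–16].) Let $\mathcal K\subset\mathbb R^D$ be compact and definable, with finitely many prescribed definable subsets. There are closed definable sets $\emptyset=\mathcal K^{-1}\subset\mathcal K^0\subset\dots\subset\mathcal K^D=\mathcal K$ such that each $\mathcal K^j\setminus\mathcal K^{j-1}$ is empty or a $C^1$ manifold of dimension $j$. The connected components of these manifolds are called *strata*, and each prescribed subset is a union of strata. Call a vector field *stratified* if at each point it is tangent to the stratum of that point. If $\mathcal K^{j-1}\subset\mathcal W\subset\mathcal K^j$, then every stratified field on $\mathcal W$ that is $L$-Lipschitz and bounded by $L$ extends to a stratified $CL$-Lipschitz field on $\mathcal K^j$. The constant $C$ depends only on the stratification.

### 2.1 Tangent fields on a moving set

The first lemma is a power-type version of the desingularization of Daniilidis and Drusvyatskiy [17].

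**Lemma 1** *Let $(A_t)_{0<t\le1}$ be a definable family of nonempty subsets of a fixed ball. For every sufficiently small $\eta>0$, the Hausdorff distance between $A_t$ and $A_{t'}$ is at most $C|t^\eta-t'^\eta|$ for all $t,t'$ in an interval $(0,\bar t)$ independent of $\eta$.*

*Proof* Put $h(t,z)=\operatorname{dist}(z,A_t)$ for $z$ in a larger open ball. Since $h$ is definable, bounded and $1$-Lipschitz in $z$, it is jointly continuous for small $t>0$ [10, Ch. 6, §2]. It is $C^1$ on an open dense definable set $O$.

Let $\nu(t)=\sup_{z\in O_t}|\partial_th(t,z)|\in[0,\infty]$. Choose definably $z(t)\in O_t$ with $|\partial_th(t,z(t))|\ge\min\{\nu(t)/2,1/t\}$. By (T1), for some $\eta_0>0$ and all small $t$,

$$\min\{\nu(t)/2,\,1/t\}\le\Big|\frac{d}{dt}h(t,z(t))\Big|+\|z'(t)\|\le2t^{\eta_0-1}<1/t .$$

Hence $\nu(t)\le4t^{\eta-1}$ for every $\eta\le\eta_0$. For a dense set of $z$, only finitely many $t$ satisfy $(t,z)\notin O$. Integrating in $t$ for these $z$ and using density gives $|h(t,z)-h(t',z)|\le(4/\eta)|t^\eta-t'^\eta|$ for all $z$. □

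**Lemma 2** *Let $E\subset[0,1]\times\mathbb R^N$ be compact and definable, with $[0,1]\times\{0\}\subset E$. Let $\mathcal P$ be a finite definable partition of $E$. There are definable families of compact sets $\{0\}\subset Y^0_t\subset\dots\subset Y^N_t=E_t$ and finitely many definable maps $U_l(t,\cdot):E_t\to\mathbb R^N$ such that, for small $t>0$ and with $Y^{-1}_t=\emptyset$:*

*i) $\Sigma^j_t:=Y_t^j\setminus Y_t^{j-1}$ is empty or a $C^1$ manifold of dimension $j$;*

*ii) each $U_l(t,\cdot)$ is bounded by $C$ and $C$-Lipschitz, with $C$ independent of $t$;*

*iii) if $z\in\Sigma^j_t\cap P_t$ with $P\in\mathcal P$, then $U_l(t,z)$ is tangent to $\Sigma^j_t\cap P_t$;*

*iv) if $j\ge1$, $z\in\Sigma_t^j$ and $e\in T_z\Sigma^j_t$, then $\operatorname{dist}(z,Y_t^{j-1})\,e=\sum_l\alpha_lU_l(t,z)$ with $\sum_l|\alpha_l|\le C\|e\|$.*

*Proof* Apply (T6) to $\mathcal K=\{(t,t^2z):(t,z)\in E\}$, prescribing the origin, the axis $[0,1]\times\{0\}$, and the images of the members of $\mathcal P$. Let $d_j=\operatorname{dist}(\cdot,\mathcal K^j)$. Let $\Pi_\xi$ be the orthogonal projection onto the tangent space of the stratum at $\xi$.

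*Definable extensions.* Let $j\ge1$ and $\xi,\xi'\in\mathcal K^j\setminus\mathcal K^{j-1}$. Given a unit tangent vector $e$ at $\xi$, extend the field that is $0$ on $\mathcal K^{j-1}$ and $d_{j-1}(\xi)e$ at $\xi$. Evaluating the extension at $\xi'$ gives $d_{j-1}(\xi)\|e-\Pi_{\xi'}e\|\le C\|\xi-\xi'\|$. The two tangent spaces have the same dimension, so

$$d_{j-1}(\xi)\,\|\Pi_\xi-\Pi_{\xi'}\|\le C\|\xi-\xi'\|.$$

Consequently, $\Pi F$ is Lipschitz on $\mathcal K^j$ whenever $F$ is Lipschitz on $\mathcal K^j$ and vanishes on $\mathcal K^{j-1}$.

Now let $W$ be a definable stratified Lipschitz field on $\mathcal K^{j-1}$. Let $\widetilde W$ be its coordinatewise McShane extension, which is definable, and let $W'$ be an extension given by (T6). Then $\Pi\widetilde W=W'+\Pi(\widetilde W-W')$ is a definable stratified Lipschitz extension to $\mathcal K^j$.

Let $\mathbf e_0,\dots,\mathbf e_N$ be the standard basis. Iterating this extension yields definable stratified Lipschitz fields $W^{j,i}$ on $\mathcal K$ such that

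$$W^{j,i}=d_j\,\Pi\,\mathbf e_i\quad\text{on }\mathcal K^{j+1},\qquad 0\le i,j\le N.$$

*Passing to the fibers.* The field $R=W^{0,0}$ equals $t\mathbf e_0$ at $(t,0)$ for small $t$. Thus $R=t\mathbf e_0+O(t^2)$ on the slice of $\mathcal K$ at $t$, and its first component satisfies $R_0\ge t/2$. All strata are therefore transverse to this slice. This proves i) for $Y_t^j=\{z:(t,t^2z)\in\mathcal K^{j+1}\}$.

For $i,j\ge1$ and $W=W^{j,i}$, define $U^{j,i}$ by

$$\big(0,\;t^2U^{j,i}(t,z)\big)=\big(W-W_0\,R/R_0\big)(t,t^2z).$$

This vector is tangent to both the stratum and the slice, which gives iii). The field $W$ vanishes on the axis, so $\|W\|\le Ct^2$ on the slice. There $R/R_0$ is bounded and $(C/t)$-Lipschitz. This gives ii).

For iv), put $\xi=(t,t^2z)$. We have $\sum_ie_iW^{j,i}(\xi)=d_j(\xi)(0,e)$, and hence $\sum_ie_iU^{j,i}(t,z)=t^{-2}d_j(\xi)e$. It remains to show that $t^2\operatorname{dist}(z,Y_t^{j-1})\le Cd_j(\xi)$.

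Let $(t',t'^2z')$ be a point of $\mathcal K^j$ nearest to $\xi$. Then $|t-t'|\le d_j(\xi)\le Ct^2$ and $t^2\|z-z'\|\le Cd_j(\xi)$. By Lemma 1, $\operatorname{dist}(z',Y_t^{j-1})\le C|t-t'|/t$. These bounds give the claim. □

### 2.2 Sequences with almost normal steps

Let $K\subset\mathbb R^N$ be compact and nonempty. Let $\varphi$ have a locally Lipschitz gradient near $K$, and suppose that, for some $\kappa>0$,

$$D_\varphi(z,z'):=\varphi(z)-\varphi(z')-\langle\nabla\varphi(z'),z-z'\rangle\ge\kappa\|z-z'\|^2\qquad(z,z'\in K). \tag{2}$$

Adding (2) to the same inequality with $z$ and $z'$ exchanged gives $\langle\nabla\varphi(z)-\nabla\varphi(z'),z-z'\rangle\ge2\kappa\|z-z'\|^2$. In particular, $\nabla\varphi$ is bi-Lipschitz on $K$, and $D_\varphi(z,z')\le C\|z-z'\|^2$.

**Theorem 3** (Almost normal steps) *Assume (2). Let $E\subset[0,1]\times K$ be compact and definable, with a finite definable partition $\mathcal P$. There are $\bar t,\eta_0>0$ and finitely many fields $U_l(t,\cdot)$ on $E_t$, $0<t<\bar t$, that are uniformly bounded, uniformly Lipschitz and tangent to the fibers of the members of $\mathcal P$, and that have the following property.*

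*Let $0<\eta\le\eta_0$ and $A>0$. Suppose that $(t_k,z_k)\in E$, $\bar t>t_k>t_{k+1}>0$, and, for all $k$ and $l$,*

$$\|z_{k+1}-z_k\|^2+\big|\langle U_l(t_{k+1},z_{k+1}),\nabla\varphi(z_{k+1})-\nabla\varphi(z_k)\rangle\big|\le A\,(t_k^\eta-t_{k+1}^\eta). \tag{3}$$

*Then, with $C$ independent of the sequence,*

$$\|z_i-z_k\|^2\le C\,(t_k^\eta-t_i^\eta)\qquad\text{for all }k<i.$$

*Proof* After a translation, assume $0\in K$. Add the axis to $E$ and apply Lemma 2. We use Lemma 1 for finitely many families, and choose $\bar t$ and $\eta_0$ accordingly. For $p=(t,z)$ write $s=t^\eta$ and $\zeta=\nabla\varphi(z)$. Introduce the metric

$$\varrho(p,p')=\|\zeta-\zeta'\|+|s-s'|^{1/2}.$$

Lemma 1, applied to the graphs of $U_l(t,\cdot)$, and Lemma 2 ii) show that $U_l$ is Lipschitz for $\varrho$.

*Step 1: pieces.* Partition $E\cap\{0<t<\bar t\}$ according to the index $j$ with $z\in\Sigma_t^j$. Subdivide so that, within each set, the projections onto the spaces $T_z\Sigma_t^j$ differ by at most $\varepsilon$. Then apply (T5). We call the resulting sets *pieces*. Decreasing $\bar t$, we may assume that all their fibers are nonempty.

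Let $\Gamma$ be a piece of index $j\ge1$, and put $d(p)=\operatorname{dist}(z,Y_t^{j-1})$. Take $p=(t,z)$ and $p'=(t,z')$ in $\Gamma$, and let $e$ be the projection of $z'-z$ onto $T_z\Sigma_t^j$. Integrating along the curve from (T5) gives $\|z'-z-e\|\le\varepsilon\Lambda\|z'-z\|$. For $\varepsilon$ small enough, it follows that $\langle e,\zeta'-\zeta\rangle\ge\kappa\|z'-z\|^2$. Lemma 2 iv) now yields

$$d(p)\,\|\zeta'-\zeta\|\le C\max_l|\langle U_l(p),\zeta'-\zeta\rangle|+C|s-s'|. \tag{4}$$

Inequality (4) also holds for $p,p'\in\Gamma$ with $t\ne t'$, because Lemma 1 lets us replace $z'$ by a point of $\Gamma_t$ within distance $C|s-s'|$.

If $j=0$, each $\Gamma_t$ is a single point, and $\|\zeta'-\zeta\|\le C|s-s'|$ on $\Gamma$.

*Step 2: chains.* An *$A$-chain* is a finite sequence $p_0,\dots,p_r$ in $E$, with $\bar t>t_0>\dots>t_r>0$, such that

$$\|\zeta_{k+1}-\zeta_k\|^2\le A(s_k-s_{k+1}),\qquad|\langle U_l(p_k),\zeta_{k+1}-\zeta_k\rangle|\le A(s_k-s_{k+1}).$$

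Since $U_l$ is Lipschitz for $\varrho$, (3) implies these conditions with a larger $A$. The *duration* of the chain is $T=s_0-s_r$. Its *defect* is

$$\sup_\omega\Big|\sum_{k<r}\langle\omega(p_k)-\omega(p_0),\zeta_{k+1}-\zeta_k\rangle\Big|,$$

where $\omega$ ranges over the $\mathbb R^N$-valued maps that are $1$-Lipschitz for $\varrho$. We call a chain *controlled* if its defect is at most $CT$, with $C$ depending only on $A$, $\eta$ and the data. We use three rules.

(a) *The endpoints of a controlled chain form an $A'$-chain with one step*, for some $A'$ depending on the same quantities. Indeed, the choice $\omega=\zeta$ and the identity

$$\|\zeta_r-\zeta_0\|^2=\sum_k\|\zeta_{k+1}-\zeta_k\|^2+2\sum_k\langle\zeta_k-\zeta_0,\zeta_{k+1}-\zeta_k\rangle$$

give the first condition. Taking $\omega$ proportional to $U_l$ gives the second.

(b) *If a chain is cut into consecutive blocks, its defect is at most the sum of their defects plus the defect of the chain of block endpoints.* To see this, add and subtract the value of $\omega$ at the start of each block.

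(c) *An $A$-chain with at most three steps is controlled.* Both factors in each term are $O(\sqrt T)$.

By (a), it suffices to prove that every $A$-chain is controlled. List the pieces in order of nondecreasing index. Let $\Gamma$ be a piece, and let $E'$ be the union of the earlier pieces. Assume inductively that, for every $A$, all $A$-chains in $E'$ are controlled. We prove the same for $E'\cup\Gamma$.

*Step 3: chains contained in $\Gamma$.* If $\Gamma$ has index $0$, such a chain has length at most $CT$, so it is controlled. Suppose the index is $j\ge1$. Then $d>0$ on $\Gamma$. By Lemma 1, $d$ is $L$-Lipschitz for $\varrho$, for some $L>0$.

Cut the chain into blocks. A block starting at $p_a$ ends at the first $p_b$ with $\varrho(p_a,p_b)\ge d(p_a)/(2L)$, and is then called *complete*. If there is no such point, it ends at $p_r$. For $a\le k<b$ we have $d(p_k)\ge d(p_a)/2$, so (4) gives

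$$\varrho(p_a,p_k)\,\|\zeta_{k+1}-\zeta_k\|\le L^{-1}d(p_k)\,\|\zeta_{k+1}-\zeta_k\|\le C(s_k-s_{k+1}).$$

Every block is therefore controlled. By (a)–(c), it remains to control the chain $\bar p_0,\dots,\bar p_I$ of endpoints of complete blocks, when $I\ge1$. Let $T_i$ be the duration of its step $i$. Completeness and (a) imply

$$d(\bar p_i)+d(\bar p_{i+1})\le C\sqrt{T_i}.$$

Let $q_i=(\bar t_i,z_i^*)$, where $z_i^*$ minimizes $D_\varphi(\cdot,\bar z_i)$ over the compact set $Y^{j-1}_{\bar t_i}$. Put $\zeta_i^*=\nabla\varphi(z_i^*)$ and $h_i=\zeta_i^*-\bar\zeta_i$. Since $D_\varphi$ is comparable to the squared distance,

$$\|h_i\|+\|h_{i+1}\|\le C\sqrt{T_i}.$$

Optimality and Lemma 2 iii) give $\langle U_l(q_i),h_i\rangle=0$. For every $1$-Lipschitz $\omega$, we have

$$\langle\omega(q_i),\zeta^*_{i+1}-\zeta_i^*\rangle=\langle\omega(\bar p_i),\bar\zeta_{i+1}-\bar\zeta_i\rangle+\langle\omega(q_{i+1}),h_{i+1}\rangle-\langle\omega(q_i),h_i\rangle+O(T_i). \tag{5}$$

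If $\omega$ is proportional to $U_l$, the two terms containing $h$ vanish. Hence $(q_i)$ is an $A''$-chain for some $A''$. It lies in $E'$, so it is controlled. By (a), $\varrho(q_0,q_I)\le C\sqrt T$.

For general $\omega$, subtract a constant so that $\omega(q_0)=0$, and sum (5) over $i$. The left side is $O(T)$. The terms containing $h$ telescope to $\langle\omega(q_I),h_I\rangle=O(T)$. Finally, $\|\omega(\bar p_0)\|$ and $\|\bar\zeta_I-\bar\zeta_0\|$ are both $O(\sqrt T)$. Thus $(\bar p_i)$ has defect $O(T)$, as required.

*Step 4: chains in $E'\cup\Gamma$.* Cut the chain at each of its points in $E'$. Each block is a single step, or a chain in $\Gamma$ with at most one additional step at either end. By Step 3 and (a)–(c), each block is controlled. By (a), the points in $E'$ form an $A'$-chain, which is controlled by the induction hypothesis. Adding the first and last blocks with (a)–(c) completes the induction. □

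*Remark 1* (Projections.) Let $(z_k)$ be bounded, with each $z_{k+1}$ a nearest point to $z_k$ in one of finitely many closed definable sets. If $\sum_k\|z_{k+1}-z_k\|^2<\infty$, then $(z_k)$ converges, whatever the order of the projections. To see this, apply Theorem 3 to a constant family, partitioned compatibly with these sets, with $\varphi=\frac12\|\cdot\|^2$ and $t_k^\eta=2^{-k}+\sum_{i\ge k}\|z_{i+1}-z_i\|^2$.

## 3 The Proximal Method with Improvement Function

We recall Algorithm 1 of [1] with zero stopping tolerance, indexing only the stability centers. Fix $\gamma\in(0,1)$, $\beta>1$ and $\rho\ge0$. At a center $x_k\in X$, choose $v_k\in\partial^{\mathrm C}g_0(G(x_k))$ and set

$$\tau_k=f(x_k)+\rho[c(x_k)]_+,\qquad M_k(x)=c(x_k)+\langle v_k,G(x)-G(x_k)\rangle.$$

Given a prox-parameter $\mu>0$, a trial point $x^+$ is any stationary point of

$$\min_{x\in X}\ \max\{f(x)-\tau_k,\;M_k(x)\}+\tfrac\mu2\|x-x_k\|^2 \tag{MP}$$

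whose value in (MP) is at most $[c(x_k)]_+$, the value at $x_k$. Stationarity refers to $\partial^{\mathrm C}$ and $N_X$.

The method stops if $x^+=x_k$. Otherwise, the step is *serious*, and $x_{k+1}=x^+$, if

$$\max\{f(x^+)-\tau_k,\;c(x^+)\}\le[c(x_k)]_+-\tfrac\gamma2\|x^+-x_k\|^2. \tag{6}$$

If (6) fails, the step is *null* and $\mu$ is multiplied by $\beta$. After a serious step, $\mu$ may be chosen anew. We denote by $\mu_k$ the value that produces $x_{k+1}$.

**Assumption 2** *The method generates infinitely many centers, all in the interior of $\mathbb B$, and $\mu_k=\mu>\ell$ for all large $k$.*

If $X$ is compact, the condition on $\mu_k$ holds when one starts above $\ell$ and leaves $\mu$ unchanged after serious steps, a policy considered in [1, Prop. 6]. Indeed, taking $X$ inside $\mathbb B$, (1) shows that no null step occurs once $\mu\ge\ell+\gamma$.

Under A.2, put $\mathcal G(x)=\sum_j\partial_jg_0(G(x))\,\partial^{\mathrm C}g_j(x)$. Following [1], a point $x\in X$ is *critical* if

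$$0\in\lambda\,\partial^{\mathrm C}f(x)+(1-\lambda)\,\mathcal G(x)+N_X(x)$$

for some $\lambda\in[0,1]$, with $\lambda=1$ if $c(x)<0$ and $\lambda=0$ if $c(x)>0$.

### 3.1 Convergence Analysis

Assumptions 1 and 2 are in force, and we freely discard finitely many centers. Write $f_k=f(x_k)$, $c_k=c(x_k)$ and $\delta_k=\|x_{k+1}-x_k\|>0$. Stationarity provides $\lambda_k\in[0,1]$ such that

$$\mu(x_k-x_{k+1})\in\lambda_k\partial^{\mathrm C}f(x_{k+1})+(1-\lambda_k)\sum_jv_{k,j}\,\partial^{\mathrm C}g_j(x_{k+1})+N_X(x_{k+1}). \tag{7}$$

The first branch of the maximum in (MP) is active if $\lambda_k>0$, and the second is active if $\lambda_k<1$.

Let $S$ be the manifold from (T4) containing $x_{k+1}$, and let $D$ denote differentiation along $S$ at that point. Then (7) implies

$$\mu\langle x_{k+1}-x_k,e\rangle+\lambda_k\,Df\,e+(1-\lambda_k)\langle v_k,DG\,e\rangle=0\qquad(e\in T_{x_{k+1}}S). \tag{8}$$

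For $x\in S$, define $\chi(x,\lambda)=\|\lambda\nabla_Sf(x)+(1-\lambda)\nabla_Sc(x)\|$. Since $Dc\,e=\langle v_{k+1},DG\,e\rangle$ and $\|v_{k+1}-v_k\|\le C\delta_k$, we obtain

$$\chi(x_{k+1},\lambda_k)\le C\delta_k. \tag{9}$$

**Lemma 4** *Fix $f^*\in\mathbb R$. There are $\eta>0$, $\theta\in[\frac12,1)$ and $Q>0$ such that the following holds for all $x\in X_0$ and $\lambda\in[0,1]$, provided that $t=f(x)-f^*$ is nonzero and small.*

*i) If $t>0$, then $\lambda\le Ct^{\eta-1}\big(\chi(x,\lambda)+(1-\lambda)\sqrt{|c(x)|}\big)$.*

*ii) If $0<c(x)\le|t|^Q$, then $\chi(x,\lambda)\ge c(x)^\theta$.*

*Proof* i) Denote the expression in parentheses by $\psi(x,\lambda)$. Let $\nu(t)\in[0,\infty]$ be the infimum of the constants $\nu\ge0$ such that $\lambda\le\nu\psi$ on the level $f=f^*+t$. There is nothing to prove if $\nu$ is bounded near $0$.

Otherwise, choose definably $x(t)$ on this level and $\lambda(t)$ with $\lambda>\min\{\nu(t)/2,1/t\}\,\psi$. For small $t$, the curve lies in a single manifold $S$. Since $(f\circ x)'=1$, applying (T1) to $x$ and $2\sqrt{|c\circ x|}$ gives

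$$\lambda=\langle\lambda\nabla_Sf+(1-\lambda)\nabla_Sc,\;x'\rangle-(1-\lambda)(c\circ x)'\le t^{\eta-1}\psi .$$

Thus $\psi>0$ and $\min\{\nu(t)/2,1/t\}<t^{\eta-1}$. Hence $\nu(t)\le2t^{\eta-1}$.

ii) Let $h(t,r)$ be the minimum of $1$ and the infimum of $\chi(x,\lambda)$ over $f(x)=f^*+t$, $c(x)=r$ and $\lambda\in[0,1]$. Fix a small $t\ne0$. By (T3), $\|\nabla_Sf\|\ge\kappa_t>0$ on this level of $f$, so the level is a submanifold of each $S$. Applying (T3) to $c$ on these submanifolds gives, for small $r>0$,

$$\chi\ge(1-\lambda)r^{\theta_t}\quad\text{with }\theta_t<1.$$

Also, $\chi\ge\lambda\kappa_t-C(1-\lambda)$. Together these imply $h(t,r)\ge\kappa'_tr^{\theta_t}$ for some $\kappa_t'>0$.

By (T2), a single rational $\theta\in[\frac12,1)$ therefore satisfies $h(t,r)\ge r^\theta$ for $0<r<r_0(t)$, where $r_0$ is positive and definable. By (T1), $r_0(t)>|t|^Q$ for small $t\neq0$. □

**Proposition 5** (Feasible centers.) *Suppose that some center is feasible. Then $f_k$ eventually decreases to a limit $f^*$. There is $\eta>0$ such that $s_k=(f_k-f^*)^\eta$ satisfies, for all large $k<i$,*

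$$\lambda_k\delta_k\le C(s_k-s_{k+1}),\qquad\|x_i-x_k\|^2\le C(s_k-s_i).$$

*Proof* By (6), all later centers satisfy $c_{k+1}<0$ and $f_k-f_{k+1}\ge\gamma\delta_k^2/2$. Thus $t_k=f_k-f^*$ decreases strictly to $0$. If $\lambda_k<1$, then $M_k(x_{k+1})\ge f_{k+1}-f_k$, and (1) gives $|c_{k+1}|\le C(t_k-t_{k+1})$. For $\eta\le\frac12$, it follows that

$$\delta_k^2+(1-\lambda_k)|c_{k+1}|\le C(t_k-t_{k+1})\le C(s_k-s_{k+1}). \tag{10}$$

For small $\eta$, Lemma 4 i), (9) and (10) give $\lambda_k\delta_k\le Ct_{k+1}^{\eta-1}(t_k-t_{k+1})$. This proves the first assertion when $t_{k+1}\ge t_k/2$. In the other case, $\delta_k\le C\sqrt{t_k}\le Cs_k\le C(s_k-s_{k+1})$.

For the second assertion, we lift the problem. Put

$$K=\{(x,G(x),r):x\in X_0,\ |r|\le\max_{X_0}|c|\},\qquad\varphi(x,w,r)=\tfrac\mu2\|x\|^2-g_0(w)+\tfrac12r^2.$$

By (1), $D_\varphi\ge\frac{\mu-\ell}2\|x-x'\|^2+\frac12|r-r'|^2$ on $K$. Since $G$ is Lipschitz on $X_0$, (2) holds. Let

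$$E=\big\{(t,x,G(x),r):\ x\in X_0,\ t=f(x)-f^*\in[0,1],\ r\in\{0,c(x)\}\big\}.$$

Partition $E$ according to the manifold $S$ containing $x$ and according to whether $r=0$. Take the fields of Theorem 3, decrease $\eta$ if necessary, and set $z_k=(x_k,G(x_k),c_k)$.

Since $c_{k+1}\ne0$, tangency gives

$$U_l(t_{k+1},z_{k+1})=(e,\;DG\,e,\;Dc\,e),\qquad e\in T_{x_{k+1}}S,\quad Df\,e=0.$$

The point $(x_{k+1},G(x_{k+1}),0)$ belongs to the same fiber of $E$. At that point, tangency forces the last component of $U_l$ to vanish. The Lipschitz property therefore yields

$$|Dc\,e|\le C|c_{k+1}|.$$

Using (8), we compute

$$\begin{aligned}
\langle U_l,\nabla\varphi(z_{k+1})-\nabla\varphi(z_k)\rangle
&=\mu\langle e,x_{k+1}-x_k\rangle-\langle DG\,e,v_{k+1}-v_k\rangle+(c_{k+1}-c_k)\,Dc\,e\\
&=-(1-\lambda_k)\,Dc\,e-\lambda_k\langle DG\,e,v_{k+1}-v_k\rangle+(c_{k+1}-c_k)\,Dc\,e.
\end{aligned}$$

The last term is $O(\delta_k|c_{k+1}|)$. Splitting it with weights $\lambda_k$ and $1-\lambda_k$ shows that the whole expression is

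$$O\big((1-\lambda_k)|c_{k+1}|+\lambda_k\delta_k\big)=O(s_k-s_{k+1}).$$

Together with (10), this verifies (3). Theorem 3 completes the proof. □

**Proposition 6** (Infeasible centers.) *If $c_k>0$ for every $k$, then $\sum_k\delta_k<\infty$.*

*Proof* By (6), $c_k-c_{k+1}\ge\gamma\delta_k^2/2$. Let $c^*=\lim c_k$ and $h_k=c_k-c^*$. For $\theta\in[\frac12,1)$, we have the implication

$$h_{k+1}^\theta\le C\delta_k\quad\Longrightarrow\quad\delta_k\le C\big(h_k^{1-\theta}-h_{k+1}^{1-\theta}\big). \tag{11}$$

Indeed, if $h_{k+1}\ge h_k/2$, then $\delta_k\le C(h_k-h_{k+1})/h_k^\theta$. Otherwise, $\delta_k\le C\sqrt{h_k}\le Ch_k^{1-\theta}$.

By (9) and (T3), the premise of (11) holds with a fixed $\theta$ whenever $\lambda_k=0$. These steps have finite total length. If $\lambda_k>0$, then

$$f_{k+1}-f_k\ge M_k(x_{k+1})\ge c_{k+1}-C\delta_k^2 .$$

If $c^*>0$, this happens only finitely often, since $\delta_k\to0$. We may thus assume $c^*=0$.

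The two estimates show that $f_k-Cc_k^{1-\theta}$ is nondecreasing for large $C$. It increases by at least $c_{k+1}$ whenever $\lambda_k>0$. Hence $f_k$ has a limit $f^*$, and

$$\sum_{i\ge k:\ \lambda_i>0}c_{i+1}\le|f_k-f^*|+Cc_k^{1-\theta}. \tag{12}$$

By Lemma 4 ii), (9) and (11), the steps with $c_{k+1}\le|f_{k+1}-f^*|^Q$ also have finite total length. The remaining steps satisfy $\lambda_k>0$ and $|f_{k+1}-f^*|\le c_{k+1}^{1/Q}$.

Let $\mathcal N_j$ consist of the remaining indices with $2^{-j-1}<c_{k+1}\le2^{-j}$. Applying (12) just after the first index of $\mathcal N_j$ gives

$$|\mathcal N_j|-1\le C\,2^{j(1-\alpha)},\qquad\alpha=\min\{1/Q,\,1-\theta\}.$$

The squares of the steps in $\mathcal N_j$, excluding the first, sum to at most $C2^{-j}$. By the Cauchy–Schwarz inequality, their total length is at most $C2^{-j\alpha/2}$. The first step satisfies $\delta_k\le C(\sqrt{c_k}-\sqrt{c_{k+1}})+C2^{-j/2}$. Summing over $j$ proves the result. □

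**Theorem 7** (Convergence) *Under Assumptions 1 and 2, the following holds for every admissible choice of stationary points in (MP).*

*i) The stability centers converge to a critical point $x^*$ of (P).*

*ii) If some center is feasible, there is $\alpha>0$ such that $\|x_k-x^*\|\le C\,(f(x_k)-f(x^*))^\alpha$ for all large $k$.*

*iii) The length $\sum_k\delta_k$ can be infinite only if some center is feasible, $c(x^*)=0$, and $0\in\mathcal G(x^*)+N_X(x^*)$.*

*Proof* Propositions 5 and 6 show that $(x_k)$ is a Cauchy sequence. Letting $i\to\infty$ in Proposition 5 gives ii).

Let $\lambda$ be any cluster point of $(\lambda_k)$. Clarke subdifferentials are locally bounded, and they and $N_X$ have closed graphs. Hence (7) passes to the limit and gives the inclusion in the definition of criticality. The two branches in (MP) tend to $-\rho[c(x^*)]_+$ and $c(x^*)$. Therefore $\lambda=1$ if $c(x^*)<0$, and $\lambda=0$ if $c(x^*)>0$. This proves i).

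If the length is infinite, some center is feasible by Proposition 6. Since $\sum_k\lambda_k\delta_k<\infty$, zero is then a cluster point of $(\lambda_k)$. This proves iii). □

## 4 Examples and Counterexamples

All problems in this section satisfy the standing assumptions of [1]. The objective is the first coordinate $a$, and all centers are feasible. A hat marks the current center, $\Delta$ denotes the increment to the trial point, and $\delta=\|\Delta x\|$.

We always take $\mu\ge1$. Any trial point then satisfies $\Delta a\le-\delta^2/2$, so only the constraint part of (6) needs checking. The symbol $\approx$ means equality up to a relative error that is as small as desired when the indicated initial quantities are small.

The first two subsections share a device. Let $x=(a,y,u)\in\mathbb R\times\mathbb R\times\mathbb R^2$, and let $J$ be the rotation by $\pi/2$. Suppose that $G$ has components $u$ and $w=yu$, and that $g_0$ contains the term $\langle Ju,w\rangle$. This term contributes nothing to $c$, but it contributes $\Delta y\,\langle J\hat u,\Delta u\rangle$ to the model $M$. Stationarity in $u$ then gives

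$$\Delta u=-\frac{\Delta y}{\tilde\mu}\,J\hat u,\qquad\tilde\mu=\frac{\mu}{1-\lambda}. \tag{13}$$

Thus $u$ turns by the angle $-\arctan(\Delta y/\tilde\mu)$, and $\|u\|^2$ is multiplied by $1+(\Delta y/\tilde\mu)^2$.

### 4.1 Resetting the Prox-Parameter

**Proposition 8** *Let $X=\{(a,y,u):a\ge0,\ y\ge0\}$,*

$$G(x)=(a,y,u,yu),\qquad g_0(a,y,u,w)=2y^2-2ay-a^2+\langle Ju,w\rangle.$$

*Take $\beta=2$, and set $\mu=1$ initially and after every serious step. Start from $(a_0,0,u_0)$, with $a_0>0$ and $u_0\ne0$ sufficiently small. Then all master problems are strongly convex, the centers are bounded, and their cluster set is a circle of global minimizers of (P).*

*Proof* Consider a center with $0\le\hat y\le1.1\,\hat a$ and with $\hat a>0$ and $\|\hat u\|$ small. Let $\mu\in\{1,2\}$. The Hessian of $M$ has norm $\|\hat u\|$, so (MP) is strongly convex. Its optimal value is nonpositive, which gives $\delta=O(\hat a)$ and $M=O(\hat a^2)$ at the solution.

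We have $\partial_aM=-2\hat y-2\hat a<0$. If $\lambda=0$, stationarity in $a$ would force $\Delta a>0$, which is impossible. Hence $M\le\Delta a\le0$. It follows that $\Delta a=O(\hat a^2)$, that $a$ remains positive, and that $\lambda=O(\hat a)$. Stationarity in $y$, combined with (13), gives

$$y^+=\Big[\hat y-\frac{4\hat y-2\hat a}{\tilde\mu-\|\hat u\|^2/\tilde\mu}\Big]_+ .$$

The method therefore repeats the following cycle.

1. From $\hat y=0$ with $\mu=1$, it obtains $y^+\approx2\hat a$ and $c(x^+)\approx3\hat a^2$. This step is null.
2. With $\mu=2$, it obtains $y^+\approx\hat a$, $c(x^+)\approx-\hat a^2$ and $\delta\approx\hat a$. This step is serious.
3. From $\hat y\approx\hat a$ with $\mu=1$, it obtains $y^+=0$, $c(x^+)\approx-\hat a^2$ and $\delta\approx\hat a$. This step is serious.

Along serious steps, $a_k^2/3\le a_k-a_{k+1}\le Ca_k^2$. Thus $a_k\to0$, $\sum a_k=\infty$ and $\sum a_k^2\le3a_0$. By (13), $\|u_k\|$ increases and stays below $e^{Ca_0}\|u_0\|$. The smallness conditions therefore persist by induction.

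Each cycle turns $u$ by an angle $\approx a_k/2$. These angles tend to zero and have infinite sum. The cluster set is consequently a full circle in $\{a=y=0\}$, and all its points are global minimizers. □

### 4.2 Local Solutions of the Master Problem

Fix any $\mu\ge4$, and then a sufficiently small $\varepsilon>0$. Let

$$X=\{(a,y,u):a\ge0,\ |y|=\varepsilon a\},\qquad G(x)=(a,y,u,yu,a^2).$$

Denote the last two arguments of $g_0$ by $w$ and $b$.

**Proposition 9** *In each case below, the method has a bounded run without null steps in which every trial point is a strict local minimizer of (MP).*

*i) For $g_0=-b$ and $\mu_k\equiv\mu$, Assumptions 1 and 2 hold, and the run has infinite length.*

*ii) For $g_0=-b+\langle Ju,w\rangle$, with $\mu_k$ alternating between $\mu$ and $2\mu$, the run does not converge.*

*iii) For the upper-$C^2$ function $g_0=-b-\varepsilon a+\min\{\langle Ju,w\rangle-y,\;y\}$ and $\mu_k\equiv\mu$, the run does not converge.*

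*Proof* Start in $X$ with $a_0>0$ small and $\|u_0\|=\frac12$. At each step, minimize (MP) over the branch $y=\pm\varepsilon a$ that does not contain the center. On that branch,

$$M=-a^2+\sigma\,\Delta y\,\langle J\hat u,\Delta u\rangle.$$

Here $\sigma=0$ in i) and $\sigma=1$ in ii). In iii), $\sigma=1$ if $\hat y>0$ and $\sigma=0$ if $\hat y<0$. The restricted problem is strongly convex as long as $\|\hat u\|\le1$.

The point with $a=\hat a-\hat a^2/2$ and $u=\hat u$ has value at most $-\hat a^2/4$. The minimizer therefore satisfies $\Delta a\le-\hat a^2/4$. Since $M\ge-a^2-\delta^2/2$, it also satisfies $\frac32\delta^2\le a^2$. In particular $a\ge\hat a/2>0$, so it is a strict local minimizer on $X$. Since $c(x^+)\le-a^2$, test (6) holds.

Stationarity along the branch reads

$$\lambda+\mu_k\Delta a=2(1-\lambda)a+O\big((\varepsilon+\mu\varepsilon^2)\hat a\big).$$

This excludes $\lambda=0$. Hence $M\le\Delta a$, so $\Delta a=O(\hat a^2)$ and $\lambda=O(\hat a)$. As before, $a_k\to0$, $\sum a_k=\infty$, and $\|u_k\|$ stays in $[\frac12,1]$.

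The increments $\Delta y$ alternate in sign, with $|\Delta y|\approx2\varepsilon a_k$. This proves i). By (13), each pair of steps turns $u$ in a fixed direction, by $\approx\varepsilon a_k/\mu$ in ii) and by $\approx2\varepsilon a_k/\mu$ in iii). Neither run converges. □

In all three cases, the upper bound in (1) holds with $\ell=2$ on the ball of radius $2$, with subgradients in place of gradients in iii). The failures are therefore not caused by a small prox-parameter.

### 4.3 Structures That Are Not Polynomially Bounded

**Theorem 10** *Let $\mathcal O$ be an o-minimal structure on the real field. Theorem 7 i), with definability in A.3 understood in $\mathcal O$, holds for all problems and runs if and only if $\mathcal O$ is polynomially bounded.*

*Proof* Sufficiency is Theorem 7. If $\mathcal O$ is not polynomially bounded, it defines the exponential function by Miller's dichotomy [18]. Let $g_0$ be the identity, so that $\ell=0$, and fix $\mu\ge1$. Put

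$$X=\big\{(a,y,u):0\le a\le1,\ y\in\{0,e^{-2/a}\},\ \tfrac14\le u\le\tfrac34\big\}\subset\mathbb R^3,$$

$$G(a,y,u)=-(e^{-2/a}-y)\,e^{-u/a}-y\,e^{-(1-u)/a}.$$

The exponentials are set to zero for $a\le0$, so $G$ is smooth near $X$. We have $c=M=-b$, where $b=e^{-(2+u)/a}$ on the lower sheet $y=0$ and $b=e^{-(3-u)/a}$ on the upper sheet.

Take a center with $\hat a>0$ small and $\hat u\in[0.3,0.7]$, and minimize (MP) over either sheet. Let $\hat b=b(\hat a,\hat u)$ on that sheet. Since $e^{-4/\hat a}=o(\hat b)$, the point with $a=\hat a-\hat b/2$ and $u=\hat u$ has negative value. The minimizer therefore satisfies (6), $\Delta a<0$ and $\delta=O(e^{-1/\hat a})$. It lies in the relative interior of the sheet and is a local minimizer on $X$.

Stationarity along the sheet gives

$$\lambda+\mu\Delta a=(1-\lambda)\,\partial_ab+o(b),\qquad\mu\Delta u=(1-\lambda)\,\partial_ub.$$

Here $2b/a^2\le\partial_ab\le3b/a^2$. The first equation excludes $\lambda=0$ and shows that $\lambda=o(1)$. Both branches are therefore active, and $\Delta a=-b$. The second equation becomes

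$$\Delta u\approx\mp\frac{|\Delta a|}{\mu a},$$

with the minus sign on the lower sheet and the plus sign on the upper sheet.

Since $b$ is bounded away from zero when $a$ is, we have $a_k\to0$. Hence $\sum_k(a_k-a_{k+1})/a_{k+1}=\infty$. Start with $u_0=\frac12$. Use the lower sheet until $u<0.4$, then the upper sheet until $u>0.6$, and repeat. Each phase ends after finitely many steps, so the centers are bounded and do not converge. □

## 5 Conclusion

Stationary master solutions suffice for convergence of the method of [1] when the centers are bounded, the data are definable in a polynomially bounded structure, the outer function is locally $C^{1,1}$, and the prox-parameter is eventually constant and above $\ell$. No convexity or constraint qualification is needed, although the centers may travel an infinite distance.

The examples show that the conclusion does not extend to general upper-$C^2$ outer functions, to varying prox-parameters, or to any o-minimal structure that is not polynomially bounded. We have not determined whether the restriction $\mu>\ell$ can be removed when $\mu$ is constant. The exponent in Theorem 7 ii) depends on the data and is not explicit.
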